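\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}

\newcommand{\sk}{\operatorname{sk}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}

\title{Prescribed Coverage in Connected Subgraph Defense Games:\\ A Sharp Toughness Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a connected subgraph defense game, a \emph{defender} protects a random connected set of exactly $\lambda$ nodes of a connected network $G=(V,E)$. Her strategy affects the payoffs only through the probabilities $p_v$ with which the nodes are covered. We ask which vectors $p\in[0,1]^V$ of sum $\lambda$ she can achieve. We prove that she can achieve $p$ whenever every cutset $X$ satisfies
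\[
\sum_{v\in X}p_v\;\ge\;2\sum_{C}\max_{v\in C}p_v ,
\]
where $C$ ranges over the components of $G-X$. The constant $2$ is best possible. For rational $p$, a polynomial-time algorithm returns either a strategy that achieves $p$ exactly or a cutset that violates the inequality. In particular, on a $t$-tough network she can achieve every such vector whose entries are within a factor $t/2$ of each other, and this factor is optimal for every integer $t\ge2$. When the values of the nodes are within that factor, we obtain exact Nash equilibria in polynomial time, and connectivity costs the defender nothing. For claw-free networks, which model the defense of links, the optimal constant is $1$. There we characterize exactly the demand profiles that can be met at every admissible budget, however many hosts each node represents.
\end{abstract}

\section{Introduction}\label{sec:intro}

The nodes of a network are seldom equally important, and security software can seldom inspect all of them at once. Planning a defense therefore has two stages. One first decides how often each node should be inspected, and then looks for a randomized schedule with these frequencies. If any $\lambda$ nodes may be inspected together, the second stage is always possible. If the software spreads along links, so that the inspected nodes must be connected, the topology may rule the plan out.

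\paragraph{The Coverage Problem.}
We work with the \emph{Connected Subgraph Defense (CSD) games} of Akrida, Deligkas, Melissourgos and Spirakis~\cite{ADMS}. Each of $k$ attackers picks a node, and the defender picks a connected set of $\lambda$ nodes and catches the attackers in it. A network is \emph{defense-optimal} if the defender does as well in equilibrium as she would without the connectivity requirement. Akrida et al.\ show that this happens exactly when she can cover all nodes with the same probability. They determine the defense-optimal trees, observe that cycles are defense-optimal, and conjecture that the property is hard to recognize in general.

Equal probabilities are the right goal only when all nodes have the same value. We study the question behind defense-optimality: \emph{given any desired coverage probabilities, when is there a random connected set of exactly $\lambda$ nodes that has them?}

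\subsection{Our results}\label{sec:results}

Let $G$ be connected, and let $p\in[0,1]^V$ have integer sum $\lambda\ge1$. We call $p$ \emph{realizable} if some defense strategy covers each node $v$ with probability exactly $p_v$. We call $p$ \emph{$t$-tough} if the total probability on any cutset is at least $t$ times the sum, over the components it leaves, of the largest probability in the component. For constant $p$ this is Chv\'atal's toughness of the graph~\cite{Chv}.

Our main result is that \emph{every $2$-tough vector is realizable} (Theorem~\ref{thm:main}). No further assumption is made on the graph, on $\lambda$, or on how much the entries of $p$ vary. The statement is false for every constant below $2$ (Theorem~\ref{thm:tight}). On claw-free graphs the constant $1$ suffices and is again optimal. For rational $p$, a realizing strategy supported on at most $|V|$ subgraphs can be computed in polynomial time, with $\lambda$ part of the input (Theorem~\ref{thm:alg}).

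It follows that on a $t$-tough graph every $p$ with $\max p\le\frac t2\min p$ is realizable. The factor $t/2$ is optimal for each integer $t\ge2$. If the nodes have values within this factor of each other, we compute in polynomial time an exact equilibrium that remains an equilibrium when the connectivity requirement is dropped (Theorem~\ref{thm:NE}).

For a single graph and budget, toughness is not necessary. It becomes necessary when a node may stand for a site with any number of hosts. We call a profile of positive demands \emph{universal} if proportional coverage is realizable for all site sizes and all admissible budgets. On every connected graph, $2$-tough profiles are universal and universal profiles are $1$-tough. On claw-free graphs we obtain an exact characterization that can be tested by maximum flows (Theorem~\ref{thm:universal}).

The case of constant $p$ shows that $2$-tough graphs are defense-optimal for every $\lambda$. For this special case we do not determine the best constant; we show that it lies between $3/2$ and $2$.

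\subsection{Related work}\label{sec:related}

CSD games extend the game of Mavronicolas et al.~\cite{MMPPS}, in which $\lambda=2$ and defense-optimality is governed by fractional perfect matchings. For general $\lambda$, Akrida et al.~\cite{ADMS} give an exact algorithm with running time polynomial in $\binom{|V|}{\lambda}$, and a constant-factor approximation. The realizability of marginal probabilities is a recurring question in security games; see Korzhyk et al.~\cite{KCP} and Letchford and Conitzer~\cite{LC}. Xu~\cite{Xu} shows that solving such games for all payoffs is as hard as computing the defender's best responses. Our algorithm computes no best response. It only finds a subgraph that is at least as good as the target vector.

Sliding a window along a Hamilton cycle realizes the constant vector. Chv\'atal~\cite{Chv} conjectured that sufficiently tough graphs are Hamiltonian, and a recent preprint~\cite{Tough} proves this for toughness $10^{29}$. Toughness $2$ does not suffice, as Bauer, Broersma and Veldman~\cite{BBV} showed, although it does give a fractional Hamilton cycle~\cite{Wang,Chordal}. Javaheri~\cite{Jav} slides windows along closed walks to find connected pieces of a given length on which a mean-zero function has mean zero. This works for all lengths in Eulerian networks and for short lengths in bridgeless ones. All these results concern uniform coverage. We know of no earlier toughness criterion for prescribed coverage. Our examples in Section~\ref{sec:tight} adapt the split graphs that give the classical lower bound of $3/2$ on the toughness needed for Hamiltonicity~\cite{Chv,SU}.

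Our proof uses several known ideas. The peeling process of Section~\ref{sec:peel} is a node-weighted variant of the moat growing of Goemans and Williamson~\cite{GW}, written in the local-ratio style of Bar-Yehuda and Even~\cite{BE}. The degree count in~\eqref{eq:count} is the usual one for that method. Varying a multiplier and interpolating between two solutions to reach an exact size goes back to Garg~\cite{Garg}; see also Paul et al.~\cite{PFFSW}. We carry out the interpolation through sets that stay heavy during the whole peeling process, which avoids any analysis of ties. The passage from an oracle to a convex combination follows Carr and Vempala~\cite{CV}.

\section{Preliminaries}\label{sec:prel}

\paragraph{The game.}
Throughout, $G=(V,E)$ is a connected graph on $V=\{1,\dots,n\}$, and $1\le\lambda\le n$ is an integer. A \emph{$\lambda$-subgraph} is a set of $\lambda$ vertices that induces a connected subgraph. A \emph{defense strategy} is a probability distribution over $\lambda$-subgraphs. Each attacker chooses a distribution over $V$ and wants to avoid the chosen subgraph. The defender wants to maximize the expected number of attackers in it.

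For $w\in\R^V$ and $U\subseteq V$ we write $w(U)=\sum_{v\in U}w_v$. The set of vertices outside $U$ with a neighbor in $U$ is $N(U)$. A graph is \emph{claw-free} if no vertex has three pairwise non-adjacent neighbors.

\begin{definition}[Realizable Vector]
A \emph{coverage vector} is a vector $p\in[0,1]^V$ with $p(V)=\lambda$. It is \emph{realizable} if under some defense strategy each vertex $v$ is covered with probability $p_v$.
\end{definition}

By~\cite{ADMS}, $G$ is defense-optimal for $\lambda$ if and only if the constant vector $\lambda/n$ is realizable.

\paragraph{Cutsets.}
A set $X$ \emph{separates} $u$ from $v$ if these vertices lie in different components of $G-X$. A \emph{cutset} is a set that separates some pair.

\begin{definition}[Tough Vector]
A vector $p\in\R_{\ge0}^V$ is \emph{$t$-tough} if every cutset $X$ satisfies
\[
p(X)\ge t\sum_{C}\max_{v\in C}p_v ,
\]
where $C$ ranges over the components of $G-X$. The graph is \emph{$t$-tough} if the all-ones vector is.
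\end{definition}

\begin{definition}[Cut Condition]
A vector $p\in\R_{\ge0}^V$ satisfies the \emph{cut condition} if $p(X)\ge p_u+p_v$ whenever $X$ separates $u$ from $v$.
\end{definition}

Every $1$-tough vector satisfies the cut condition.

\paragraph{Regions and chains.}
A \emph{region} is a set of vertices that is empty or induces a connected subgraph. A \emph{chain} is a sequence of regions in which consecutive members differ in at most one vertex. If $A\subseteq B$ are regions, then some chain leads from $A$ to $B$ by adding vertices one at a time. We refer to this as \emph{growing} $A$ to $B$, and to the reverse as \emph{shrinking} $B$ to $A$.

\section{Realizable Coverage Vectors}\label{sec:main}

The realizable vectors form the convex hull of the indicator vectors of the $\lambda$-subgraphs. So a coverage vector $p$ is realizable if and only if
\begin{equation}\label{eq:dual}
\text{for every } w\in\R^V \text{ there is a $\lambda$-subgraph } U \text{ with } w(U)\ge p\cdot w .
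\end{equation}
We will simplify $w$ in steps, without decreasing $p\cdot w$, until a heavy region is evident. We then undo the steps. In doing so we carry back whole chains of heavy regions, because a chain from a small region to a large one must pass through size exactly $\lambda$.

\subsection{Frames and skeletons}\label{sec:frames}

\begin{definition}[Frame]
A \emph{frame} $\cZ$ consists of $m\ge2$ disjoint nonempty regions $Z_1,\dots,Z_m$ with no edge between any two of them, called \emph{clusters}, and a \emph{leader} $z_i\in Z_i$ for each $i$. A vertex in no cluster is \emph{outer}. The frame \emph{fits} $w\in\R^V$ if $w\ge0$ on the clusters and $w\le0$ on the outer vertices.
\end{definition}

For an outer vertex $v$, let $d(v)$ be the number of clusters adjacent to $v$. Call $v$ a \emph{junction} if $d(v)\ge2$ and every outer neighbor of $v$ is adjacent to a cluster that is also adjacent to $v$. Junctions are needed only to obtain the better constant for claw-free graphs. The \emph{direction} of the frame is the vector $h\in\R^V$ given by
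\[
h_v=\begin{cases}
\phantom{-}2 & \text{if $v$ is a leader,}\\
-2 & \text{if $v$ is a junction,}\\
-1 & \text{if $v$ is any other outer vertex with } d(v)\ge1,\\
\phantom{-}0 & \text{otherwise.}
\end{cases}
\]
The hypotheses on cutsets enter the proof only through the next lemma.

\begin{lemma}\label{lem:direction}
Suppose that $p$ is $2$-tough, or that $G$ is claw-free and $p$ satisfies the cut condition. Then $p\cdot h\le0$ for the direction $h$ of every frame.
\end{lemma}

\begin{proof}
The set $X=\bigcup_iN(Z_i)$ is a cutset, and each cluster is a component of $G-X$. If $p$ is $2$-tough, then $p\cdot h\le2\sum_ip_{z_i}-p(X)\le0$.

Now let $G$ be claw-free. Then $d(v)\le2$ for every outer $v$. If $v$ has neighbors in two clusters, then each outer neighbor of $v$ is adjacent to one of these two neighbors, so $v$ is a junction. Thus $h_v=-d(v)$ for every outer $v$, and
\[
p\cdot h=\sum_{i=1}^m\bigl(p_{z_i}+p_{z_{i+1}}-p(N(Z_i))\bigr),
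\]
where $z_{m+1}=z_1$. Since $N(Z_i)$ separates $z_i$ from $z_{i+1}$, no term is positive.
\end{proof}

Fix a frame for the rest of this subsection. The \emph{closure} $\overline U$ of a region $U$ is the region obtained by adding every cluster that meets $U$ or is adjacent to $U$. A region $A$ is \emph{closed} if $\overline A=A$. Closures are closed, since distinct clusters are not adjacent.

For a nonempty closed region $A$, form a graph $H(A)$ from $G[A]$ as follows. Contract each cluster to one node, merge parallel edges, and delete every edge between a junction and another outer vertex. The ends of a deleted edge are adjacent to a common cluster, and this cluster lies in $A$. Hence $H(A)$ is connected.

For each outer $v$ with $d(v)\ge1$, fix one adjacent cluster, and call the edge from $v$ to its node the \emph{anchor} of $v$. A connected subgraph $J$ of $H(A)$ is \emph{anchored} if it contains the anchor of each of its vertices that has one. The anchors form a forest of stars, so $H(A)$ has an anchored spanning tree.

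To \emph{prune} $J$ is to delete outer vertices of degree at most one for as long as there are any. Let $[J]$ be the set of vertices of $G$ that remain after pruning, with the clusters expanded. This is a region, and $J\subseteq J'$ implies $[J]\subseteq[J']$. We claim that every anchored $J$ with at least one cluster node satisfies
\begin{equation}\label{eq:count}
h([J])\ge2\bigl(|V(J)|-|E(J)|\bigr).
\end{equation}
Pruning keeps $J$ anchored and does not change the right-hand side, so assume that all outer vertices of $J$ have degree at least two. Each outer vertex $v$ then has at least $-h_v$ edges to cluster nodes. For a junction this holds because it has no other edges, and otherwise the anchor suffices. If $J$ has $c$ cluster nodes, their degrees sum to at most $2|E(J)|-2(|V(J)|-c)$. The leaders contribute $2c$ to $h([J])$, and~\eqref{eq:count} follows.

\begin{definition}[Skeleton]
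The \emph{skeleton} of a nonempty region $U$ is $\sk(U)=[T]$, where $T$ is an anchored spanning tree of $H(\overline U)$ chosen by a fixed polynomial-time rule. We put $\sk(\emptyset)=\emptyset$.
\end{definition}

The skeleton contains all clusters of $\overline U$, and it is empty if there are none.

\begin{lemma}[Lifting]\label{lem:lift}
The following hold, and the chains can be constructed in polynomial time.
\begin{enumerate}[label=(\alph*)]
\item For every region $U$ we have $h(\sk(U))\ge0$. There is a chain from $U$ to $\sk(U)$ along which the weight never decreases, for every weight vector that the frame fits.
\item Suppose the frame fits both $w'$ and $w=w'+\varepsilon h$, where $\varepsilon\ge0$. Let $K\in\R$, and let $U,U'$ be regions that differ in one vertex, with $w'(U),w'(U')\ge K$. Then there is a chain from $\sk(U)$ to $\sk(U')$ in which every member $W$ has $w(W)\ge K$.
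\end{enumerate}
\end{lemma}

\begin{proof}
(a) The skeleton is empty, or~\eqref{eq:count} gives $h(\sk(U))\ge2$. For the chain, grow $U$ to $\overline U$ and shrink $\overline U$ to $\sk(U)$. Only cluster vertices are added, and only outer vertices are removed.

(b) Call a region $W$ \emph{good} if $w(W)\ge K$. A region is good if it has $w'(W)\ge K$ and $h(W)\ge0$. None of $w$, $w'$ and $h$ decreases when an outer vertex is removed or a cluster vertex is added.

We first show that the choice of tree does not matter. Let $A$ be a closed region that contains a cluster and has $w'(A)\ge K$. We claim that for any two anchored spanning trees $T,T'$ of $H(A)$, a chain of good regions joins $[T]$ to $[T']$. One can pass from $T$ to $T'$ by at most $n$ edge exchanges that keep their common edges, and hence the anchors. So we may assume that $T'\subseteq T+f$ for an edge $f\notin T$. Grow $[T]$ to $[T+f]$ and shrink the result to $[T']$. Every region $W$ on the way arises from $A$, and also from $[T+f]$, by removing outer vertices. Therefore $w'(W)\ge w'(A)\ge K$, and $h(W)\ge h([T+f])\ge0$ by~\eqref{eq:count}. This proves the claim.

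By symmetry let $U'=U\cup\{v\}$. Put $A=\overline U$ and $B=\overline{U'}$, so that $w'(A),w'(B)\ge K$.

\textbf{Case 1: $A$ contains no cluster.} Then $\sk(U)=\emptyset$ and $K\le w'(U)\le0$. If $v$ lies in a cluster, then $U=\emptyset$ and $B$ is that cluster. Otherwise $v$ is the only neighbor in $H(B)$ of each cluster node. So $\sk(U')$ is empty, or is a single cluster, or consists of the outer vertex $v$ and at least two clusters adjacent to it.

Starting from $\emptyset$, grow one cluster, then add $v$, and then grow the other clusters, stopping when $\sk(U')$ is reached. Regions inside a cluster have weight at least $0\ge K$. If the outer vertex $v$ is added, then from that point on every region $W$ has $h(W)\ge0$ and $w'(W)\ge w'_v\ge w'(U')\ge K$. So all these regions are good.

\textbf{Case 2: $A$ contains a cluster.} If $A=B$, the claim applies. Otherwise $v$ is outer, and $B$ consists of $A$, the vertex $v$, and possibly some \emph{new} clusters. Since $A$ is closed, $v$ is the only neighbor in $H(B)$ of each new cluster. As $H(B)$ is connected, it has an edge $e$ from $v$ to $H(A)$. We take $e$ to be the anchor of $v$ if that anchor goes to a cluster of $A$.

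Let $T$ be an anchored spanning tree of $H(A)$. Let $T'$ consist of $T+e$ and the edges from $v$ to the new clusters. Then $T'$ is an anchored spanning tree of $H(B)$. By the claim, applied to $A$ and to $B$, it suffices to join $[T]$ to $[T']$. If there are no new clusters, these regions are equal.

Otherwise, let $Y$ consist of $[T]$ and the path of $T+e$ that leads from $[T]$ to $v$. Then $[T']$ is the union of $Y$ and the new clusters. Choose a new cluster $Z$, taking the one that receives the anchor of $v$ if there is one. The tree $T+e+vZ$ is anchored, and pruning it gives $Y\cup Z$. By~\eqref{eq:count} we have $h(Y\cup Z)\ge2$, so $h(Y)\ge0$.

Grow $[T]$ to $Y$. Each region $W$ on the way arises from $Y$, and also from $A\cup\{v\}$, by removing outer vertices. Hence $h(W)\ge0$ and $w'(W)\ge w'(A\cup\{v\})\ge w'(U')\ge K$, so $W$ is good. Finally grow $Y$ to $[T']$, which adds only cluster vertices.
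\end{proof}

\subsection{Peeling a weight vector}\label{sec:peel}

The \emph{positive components} of $w\in\R^V$ are those components of $G[\{v:w_v\ge0\}]$ that contain a vertex of positive weight. If there are at least two, they are the clusters of a frame $\cZ(w)$, in which each leader is the smallest vertex of positive weight in its cluster. This frame fits $w$, and all outer vertices adjacent to a cluster have negative weight.

A \emph{peeling step} replaces $w$ by $w-\varepsilon h$. Here $h$ is the direction of $\cZ(w)$, and $\varepsilon>0$ is the largest number for which $\cZ(w)$ fits the result. The step keeps every zero coordinate and creates at least one more. So after at most $n$ steps there is at most one positive component, and the peeling stops. The \emph{trajectory} of $w$ is the polygonal line through $w$ and the successive vectors. Along it, coordinates move only towards zero and never cross it. Hence a frame that fits one point of the trajectory fits all later points.

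We will need to vary $w$, so we describe peeling by closed conditions that allow steps of length zero.

\begin{definition}[Pattern]\label{def:pattern}
A \emph{pattern} $\pi=(\cZ_1,\dots,\cZ_\ell;Z)$ consists of $0\le\ell\le n$ frames and a region $Z$. Let $h^i$ and $\sk_i$ be the direction and the skeleton map of $\cZ_i$. The pattern \emph{suits} $w$ if there are $\varepsilon_1,\dots,\varepsilon_\ell\ge0$ such that, with $w^0=w$ and $w^i=w^{i-1}-\varepsilon_ih^i$:
\begin{enumerate}[label=(\roman*)]
\item $\cZ_i$ fits $w^{i-1}$ and $w^i$, for every $i$;
\item in each cluster of $\cZ_i$, the vector $w^{i-1}$ vanishes on the vertices smaller than the leader;
\item $w^\ell\ge0$ on $Z$ and $w^\ell\le0$ outside $Z$.
\end{enumerate}
The \emph{region of $\pi$} is $R(\pi)=\sk_1(\sk_2(\cdots\sk_\ell(Z)\cdots))$.
\end{definition}

Peeling $w$ yields a pattern that suits $w$, in which $Z$ is the last positive component, or $\emptyset$ if there is none. Other patterns may suit $w$ too, and their regions may be very different. However, they all describe the same trajectory.

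\begin{lemma}\label{lem:unique}
If a pattern suits $w$, then the polygonal line $w^0,\dots,w^\ell$ is the trajectory of $w$.
\end{lemma}

\begin{proof}
Parametrize the line so that its $i$-th segment takes time $\varepsilon_i$. Every point before the end has the form $u=w^i+\delta h^i$ with $0<\delta\le\varepsilon_i$. By (i), the frame $\cZ_i$ fits $u$. Moreover, $u$ is positive at the leaders and negative at the outer vertices adjacent to clusters. So the clusters are exactly the positive components of $u$, and (ii) gives $\cZ_i=\cZ(u)$. By (iii), the last point has at most one positive component.

Thus the current point alone determines whether the line continues, and with which velocity. Two such lines that agree up to some time either both stop then or agree for a little longer. Hence the line coincides with the one produced by peeling.
\end{proof}

\begin{definition}[Persistent Region]
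A region $U$ is \emph{$K$-persistent} for $w$ if $u(U)\ge K$ for every point $u$ of the trajectory of $w$.
\end{definition}

\begin{lemma}\label{lem:persistent}
Let $p\in[0,1]^V$. Suppose that $\pi$ suits $w$ and that $p\cdot h^i\le0$ for all $i$. Then $R(\pi)$ is $K$-persistent for $w$, where $K=p\cdot w$.
\end{lemma}

\begin{proof}
Put $R_\ell=Z$ and $R_{i-1}=\sk_i(R_i)$. We show by downward induction on $i$ that $w^j(R_i)\ge K$ for all $j\ge i$. For $i=\ell$, condition (iii) and $0\le p\le1$ give
\[
w^\ell(Z)=\sum_v\max\{w^\ell_v,0\}\ge p\cdot w^\ell=p\cdot w-\sum_i\varepsilon_i\,p\cdot h^i\ge K .
\]
Suppose that the statement holds for some $i\ge1$. For $j\ge i$ the frame $\cZ_i$ fits $w^j$, so $w^j(R_{i-1})\ge w^j(R_i)\ge K$ by Lemma~\ref{lem:lift}(a). The same lemma gives
\[
w^{i-1}(R_{i-1})=w^i(R_{i-1})+\varepsilon_ih^i(R_{i-1})\ge K .
\]
So $R_0=R(\pi)$ has weight at least $K$ under each of $w^0,\dots,w^\ell$. Linearity and Lemma~\ref{lem:unique} finish the proof.
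\end{proof}

The next lemma is an intermediate value theorem for persistent regions.

\begin{lemma}\label{lem:crossing}
Let $f$ be any coloring of the regions with two colors. Let $U,U'$ be $K$-persistent for $w$, with $f(U)\ne f(U')$. Then there are regions $W,W'$ that differ in one vertex and satisfy $f(W)\ne f(W')$ and $w(W),w(W')\ge K$.
\end{lemma}

\begin{proof}
It suffices to find a chain on which $f$ is not constant and all of whose members have $w$-weight at least $K$. We use induction on the number of peeling steps of $w$.

If there are none, let $Z$ be the positive component of $w$, or $\emptyset$ if there is none. If $U\cup Z$ is a region, grow $U$ to $U\cup Z$ and shrink the result to $Z$. Otherwise $U$ is disjoint from $Z$, and we shrink $U$ to $\emptyset$ and then grow $Z$. The weight never decreases along this chain. Doing the same for $U'$ joins $U$ to $U'$ as required.

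Otherwise let $w'$ be the result of the first step, and let $\sk$ be the skeleton map of $\cZ(w)$. Lemma~\ref{lem:lift}(a) gives chains of $w$-weight at least $K$ from $U$ to $\sk(U)$ and from $U'$ to $\sk(U')$. We are done unless $f$ is constant on each of them. In that case the coloring $f\circ\sk$ distinguishes $U$ from $U'$. Both regions are $K$-persistent for $w'$, whose trajectory is part of that of $w$. By induction there are regions $Y,Y'$ that differ in one vertex, with $w'(Y),w'(Y')\ge K$ and $f(\sk(Y))\ne f(\sk(Y'))$. Lemma~\ref{lem:lift}(b) now provides the required chain.
\end{proof}

\subsection{Subgraphs of size exactly $\lambda$}\label{sec:exact}

\begin{theorem}[Toughness criterion]\label{thm:main}
On every connected graph, every $2$-tough coverage vector is realizable. On every connected claw-free graph, every coverage vector that satisfies the cut condition is realizable; in particular, every $1$-tough one is.
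\end{theorem}

\begin{proof}
We verify~\eqref{eq:dual}. Fix $w$, and let $\mathbf1$ be the all-ones vector. For a pattern $\pi$, put
\[
I(\pi)=\{\tau\in[\min w,\max w]:\ \pi\text{ suits }w-\tau\mathbf1\}.
\]
The conditions of Definition~\ref{def:pattern} are linear equations and weak linear inequalities in $\tau,\varepsilon_1,\dots,\varepsilon_\ell$. So $I(\pi)$ is a projection of a polyhedron, and it is a closed interval or empty. There are finitely many patterns, and their intervals cover $[\min w,\max w]$.

Call a region \emph{small} if it has fewer than $\lambda$ vertices, and \emph{large} otherwise. Call a pattern small or large according to its region. The pattern with no frames and $Z=\emptyset$ is small, and its interval contains $\max w$. The pattern with no frames and $Z=V$ is large, and its interval contains $\min w$. An interval is not the union of two disjoint nonempty closed sets. Hence some $\tau$ lies in $I(\pi)\cap I(\pi')$ for a small pattern $\pi$ and a large pattern $\pi'$.

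Put $K=p\cdot(w-\tau\mathbf1)=p\cdot w-\tau\lambda$. By Lemmas~\ref{lem:direction} and~\ref{lem:persistent}, both $R(\pi)$ and $R(\pi')$ are $K$-persistent for $w-\tau\mathbf1$. Lemma~\ref{lem:crossing} gives a small region and a large region that differ in one vertex and have weight at least $K$ under $w-\tau\mathbf1$. The large one, $U$, has exactly $\lambda$ vertices. Therefore $w(U)-\tau\lambda\ge p\cdot w-\tau\lambda$, which proves~\eqref{eq:dual}.
\end{proof}

\section{Algorithm for realizing a coverage vector}\label{sec:alg}

We now make the proof effective. The algorithm need not be told that $p$ is tough, and it does not have to decide this. Its main subroutine is Algorithm~\ref{alg:oracle}.

\begin{algorithm}[h]
\caption{\textsc{A subgraph as heavy as $p$}}\label{alg:oracle}
\begin{algorithmic}[1]
\REQUIRE A connected graph $G$, a rational coverage vector $p$, and $w\in\mathbb Q^V$.
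\ENSURE A $\lambda$-subgraph $U$ with $w(U)\ge p\cdot w$, or a frame whose direction has $p\cdot h>0$.
\STATE Let $\pi$ and $\pi'$ be the patterns with no frames and with $Z=\emptyset$ and $Z=V$, respectively.
\WHILE{$I(\pi)\cap I(\pi')=\emptyset$}
\STATE Let $\tau$ be the midpoint of the gap between $I(\pi)$ and $I(\pi')$.
\STATE Peel $w-\tau\mathbf1$ to obtain a pattern $\sigma$.
\STATE If a frame of $\sigma$ has $p\cdot h>0$, return that frame.
\STATE If $\sigma$ is small, set $\pi\gets\sigma$; otherwise set $\pi'\gets\sigma$.
\ENDWHILE
\STATE Let $\tau=\min\bigl(I(\pi)\cap I(\pi')\bigr)$.
\STATE Apply Lemma~\ref{lem:crossing} to $w-\tau\mathbf1$, $R(\pi)$ and $R(\pi')$, and return the large region found.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
There is a deterministic polynomial-time algorithm that takes a connected graph $G$ and a rational coverage vector $p$, and returns either a defense strategy that realizes $p$ and is supported on at most $n$ subgraphs, or a cutset showing that $p$ is not $2$-tough. If $G$ is claw-free, the cutset can be chosen to violate the cut condition.
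\end{theorem}

\begin{proof}
Algorithm~\ref{alg:oracle} is correct by the proof of Theorem~\ref{thm:main}. If it returns a frame, the proof of Lemma~\ref{lem:direction} exhibits the required cutset. It is $\bigcup_iN(Z_i)$ in general, and one of the sets $N(Z_i)$ in the claw-free case.

We bound its running time. The endpoints of each nonempty $I(\pi)$ are optima of linear programs with at most $n+1$ variables and $O(n^2)$ constraints. The coefficients lie in $\{0,\pm1,\pm2\}$, and the right-hand sides are zero or entries of $\pm w$. So the endpoints can be computed in polynomial time, and their bit length is at most some $L$ that is polynomial in the input size and independent of $\pi$. Disjoint intervals are therefore at distance at least $2^{-2L}$. Each iteration at least halves the gap, so there are polynomially many iterations. Peeling takes at most $n$ steps, each of which at most doubles a common denominator.

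The proof of Lemma~\ref{lem:crossing} is a recursion of depth at most $n$ with one recursive call per level. Each level inspects polynomially many regions. Finding the color of a region requires at most $n$ skeleton computations. Hence the last line also takes polynomial time.

Now consider the following system in the unknown $w$:
\[
p\cdot w-w(U)\ge1\qquad\text{for every $\lambda$-subgraph }U .
\]
Unless it returns a frame, Algorithm~\ref{alg:oracle} finds a violated constraint for any rational $w$. Run the ellipsoid method~\cite[Chapter~6]{GLS} with it as the separation oracle. In polynomial time we obtain either a cutset, or polynomially many $\lambda$-subgraphs whose constraints are already infeasible. In the latter case $p$ lies in the convex hull of their indicator vectors, since a strictly separating vector could be scaled to satisfy all these constraints. Linear programming finds a basic convex combination. The indicator vectors lie in a common affine hyperplane, so this combination uses at most $n$ of them.
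\end{proof}

\section{Nash equilibria and Defense-Optimal Graphs}\label{sec:games}

The \emph{spread} of a positive vector is the ratio of its largest entry to its smallest.

\begin{corollary}\label{cor:spread}
Let $t\ge2$, and let $G$ be $t$-tough, or claw-free with vertex connectivity at least $t$. Then for every $\lambda$, every coverage vector of spread at most $t/2$ is realizable.
\end{corollary}

\begin{proof}
Let the cutset $X$ leave $c$ components. In the first case $p(X)\ge tc\min p\ge2c\max p$. In the second case $p(X)\ge t\min p\ge2\max p$. Theorem~\ref{thm:main} applies in both.
\end{proof}

In the \emph{valued CSD game}, every vertex $v$ has a rational value $r_v>0$. An attacker who is caught at $v$ pays $r_v$ to the defender. When all values are $1$, this is the CSD game, up to a constant added to the payoffs of the attackers. In the \emph{unconstrained} version of the game, the defender may choose any $\lambda$ vertices.

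\begin{theorem}\label{thm:NE}
Let $G$ and $t$ be as in Corollary~\ref{cor:spread}, and let the values have spread at most $t/2$. For every $\lambda$ and every number of attackers, one can compute in polynomial time an exact Nash equilibrium of the valued CSD game that is also an equilibrium of the unconstrained game.
\end{theorem}

\begin{proof}
Choose a rational $\gamma>0$ for which the numbers $p_v=\min\{1,\gamma/r_v\}$ sum to $\lambda$; it can be found by sorting the values. The spread of $p$ is at most that of $r$. So $p$ meets a hypothesis of Theorem~\ref{thm:main}, as in Corollary~\ref{cor:spread}, and Theorem~\ref{thm:alg} gives a strategy that realizes it. Against this strategy, the expected loss of an attacker at $v$ is $\min\{r_v,\gamma\}$.

If $\gamma\le\min r$, let each attacker choose $v$ with probability proportional to $1/r_v$. All vertices give the attackers the same loss, and all sets of $\lambda$ vertices give the defender the same gain. If $\gamma>\min r$, let all attackers choose one fixed vertex of least value. This minimizes their loss, and the defender catches all of them with certainty. In neither case does any player have a profitable deviation, even in the unconstrained game.
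\end{proof}

Constant vectors give the following statement about defense-optimality in the sense of~\cite{ADMS}.

\begin{corollary}\label{cor:optimal}
Every $2$-tough graph is defense-optimal for every $\lambda$. A connected claw-free graph with $n\ge3$ is defense-optimal for every $\lambda$ if and only if it is $2$-connected.
\end{corollary}

\begin{proof}
Sufficiency is Corollary~\ref{cor:spread} with $t=2$. A cut vertex lies in every $(n-1)$-subgraph, so for $\lambda=n-1$ it cannot be covered with probability $\lambda/n$.
\end{proof}

\subsection{Defending links}\label{sec:links}

Suppose that the targets are the links of a network, and that the defender inspects a connected subnetwork. This is the CSD game on the line graph, which is claw-free whatever the network is.

\begin{corollary}\label{cor:links}
Let $F$ be a connected graph, and let $p\in[0,1]^{E(F)}$ have integer sum $\lambda\ge1$. Suppose that whenever two edges $e,f$ lie on opposite sides of an edge cut $D$, we have $p(D)\ge p_e+p_f$. Then there is a random connected subgraph of $F$ with exactly $\lambda$ edges that contains each edge $e$ with probability $p_e$.
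\end{corollary}

\begin{proof}
Let $X$ separate $e$ from $f$ in the line graph. The edges leaving the component of $F-X$ that contains $e$ form an edge cut $D\subseteq X$, with $e$ and $f$ on opposite sides. So $p$ satisfies the cut condition on the line graph, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Universal demand profiles}\label{sec:universal}

We next prove a converse to Theorem~\ref{thm:main}. An \emph{inflation} of $G$ replaces each vertex by a nonempty clique of copies, and joins all copies of $u$ to all copies of $v$ whenever $uv\in E$. It models a network of sites with several hosts each. A \emph{demand profile} is a positive vector $a\in\R^V$. In an inflation, each copy of $v$ inherits the demand $a_v$.

\begin{definition}[Universal Profile]
For an inflation with total demand $Q$, an integer $\lambda\ge1$ is \emph{admissible} if $\lambda\max a\le Q$. The profile $a$ is \emph{universal} if the coverage vector $\lambda a/Q$ is realizable for every inflation and every admissible $\lambda$.
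\end{definition}

Admissibility says only that no desired probability exceeds $1$.

\begin{theorem}[Characterization]\label{thm:universal}
On every connected graph, every $2$-tough demand profile is universal, and every universal profile is $1$-tough. On a connected claw-free graph, a profile is universal if and only if it satisfies the cut condition. For rational profiles this condition can be tested in polynomial time.
\end{theorem}

\begin{proof}
Let $X'$ be a cutset of an inflation, and let $X$ consist of the vertices of $G$ all of whose copies lie in $X'$. The components left by $X'$ correspond to those of $G-X$ and have the same largest demands, and $a(X')\ge a(X)$. So $t$-toughness and the cut condition pass to inflations. Claw-freeness also does, since no two vertices of a claw have the same closed neighborhood. Theorem~\ref{thm:main} now gives both sufficiency statements.

Suppose that $a$ is not $1$-tough. Then some cutset $X$ has $a(X)<\sigma$, where $\sigma=\sum_C\max_{v\in C}a_v$. Since $a$ is positive and there are at least two components, every entry of $a$ is less than $\sigma$. In each component, replace one vertex of largest demand by $M$ copies, and put $\lambda=M+n$. The total demand is $Q=a(V)+(M-1)\sigma$, so $\lambda/Q\to1/\sigma$ as $M\to\infty$.

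For large $M$, therefore, $\lambda$ is admissible and $p=\lambda a/Q$ satisfies $p(X)<1$. But each component left by $X$ has fewer than $\lambda$ vertices, so every $\lambda$-subgraph meets $X$. Hence $p$ is not realizable. Thus universal profiles are $1$-tough, and so they satisfy the cut condition.

The cut condition is tested by one vertex-capacitated maximum flow computation for each non-adjacent pair.
\end{proof}

\section{Bounds on the Toughness Required}\label{sec:tight}

\begin{theorem}\label{thm:tight}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item For every integer $t\ge2$ and every $\rho>t/2$, some $t$-tough graph has a coverage vector of spread $\rho$ that is not realizable.
\item For every $0<t<2$, some connected graph has a $t$-tough coverage vector that is not realizable. If $t<1$, the graph can be chosen to be claw-free.
\item For every $0<t<3/2$, some $t$-tough graph is not defense-optimal for some $\lambda$.
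\end{enumerate}
\end{theorem}

\begin{proof}
Fix integers $m\ge2$ and $b,s,M\ge1$. Take $m$ disjoint cliques of $M$ vertices each, called \emph{sites}. Take a further clique of $bm$ \emph{gates}, split into $m$ groups of size $b$, and join the $i$-th group completely to the $i$-th site. Finally add $s$ \emph{hubs}, each adjacent to every other vertex.

A cutset contains all the hubs. If it contains exactly $j$ whole groups of gates, then it leaves at most $j+1$ components. So the graph is $t$-tough whenever
\begin{equation}\label{eq:toughness}
t\le\min_{1\le j\le m}\frac{s+bj}{j+1}.
\end{equation}

Let $\lambda=M+bm+s+1$. Every $\lambda$-subgraph meets at least two sites, so it contains a hub or at least two gates. Hence every realizable $p$ satisfies
\begin{equation}\label{eq:obstacle}
p(\text{hubs})+\tfrac12\,p(\text{gates})\ge1 .
\end{equation}
Given $\rho\ge1$, let $p$ equal $\rho\alpha$ on the sites and $\alpha$ elsewhere, where $\alpha=\lambda/(\rho mM+bm+s)$. As $M\to\infty$ we have $\alpha\to1/(\rho m)$. So $p$ is a coverage vector for large $M$, and the left-hand side of~\eqref{eq:obstacle} tends to
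\[
\beta=\frac{s}{\rho m}+\frac{b}{2\rho}.
\]
Whenever $\beta<1$, the vector $p$ is not realizable for large $M$.

(a) Take $b=s=t$. The graph is $t$-tough by~\eqref{eq:toughness}, and $\beta<1$ for large $m$.

(b) Take the example of (a) with toughness $2$ and $\rho=2/t>1$. A cutset $X$ that leaves $c$ components has $p(X)\ge2c\alpha=tc\max p$, so $p$ is $t$-tough. For $t<1$, consider the path on three vertices with demands $(1,2t,1)$. This profile is $t$-tough but not $1$-tough. The proof of Theorem~\ref{thm:universal} gives a claw-free inflation with a $t$-tough coverage vector that is not realizable.

(c) Take $\rho=1$, $b=1$, an even $m\ge4$, and $s=m/2-1$. Then $p$ is constant and $\beta=1-1/m$. The minimum in~\eqref{eq:toughness} is $(3m/2-1)/(m+1)$, which tends to $3/2$.
\end{proof}

Thus both constants in Theorem~\ref{thm:main} are optimal, and so is the factor $t/2$ for $t$-tough graphs when $t\ge2$ is an integer. For constant coverage vectors, Corollary~\ref{cor:optimal} and Theorem~\ref{thm:tight}(c) leave a gap, and we expect the lower bound to be the truth.

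\begin{conjecture}
Every $3/2$-tough graph is defense-optimal for every $\lambda$.
\end{conjecture}

\end{document}
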